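# Dynamic Ranking Beyond Modular Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brandt, Joachims, Yue and Bank proved that their efficient dynamic rankings are never worse than the best static ranking, provided that the retrieval measure is modular. We study how far this guarantee extends, for binary relevance and an explicitly listed distribution of intents. If users click without error, it extends to every fixed polynomial in the number of relevant results whose coefficients in the binomial basis are non-negative and log-concave. Nothing is lost, although finding the best static ranking for these measures includes Densest $k$-Subgraph.

We also prove lower bounds against all efficient dynamic algorithms, under a hypothesis on Densest $k$-Subgraph that follows from the randomized Almost-Exponential Time Hypothesis. With error-free clicks, the guarantee is attainable for a positive rational power of precision exactly when the exponent is an integer. With any constant rate of click noise, it is unattainable for every non-linear, non-decreasing function of the number of relevant results, and for average precision.

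For average precision with error-free clicks, we obtain one sixth of the static optimum. The myopic algorithm guarantees only a $\Theta(\log k/k)$ fraction at cutoff $k$.

## Categories and Subject Descriptors

H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

## General Terms

Algorithms, Theory

## Keywords

Dynamic Ranking, Adaptivity Gain, Average Precision, Densest Subgraph

## 1. INTRODUCTION

A search engine that adapts to clicks should do at least as well as one that ignores them. Brandt et al. [3] proved this for their two dynamic ranking algorithms, under any known model of click behavior. Their proof covers modular measures such as Prec@k and DCG, for which sorting yields the best static ranking. They observed that sorting can fail for average precision (AP), and asked which measures and algorithms allow stronger guarantees relative to the static optimum.

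Beyond modular measures, the obstacle is computational. Suppose that each intent is an edge of a graph on the documents, and that a user is satisfied after seeing both endpoints. The best static list of $k$ results is then a densest $k$-vertex subgraph, which is believed to be hard even to approximate.

A dynamic ranking, however, only has to earn as much as that subgraph. It does not have to find it. After a click on one endpoint, it can search that endpoint's neighbors. With larger intents, this step has a cost, because changing course abandons the other relevant documents in the original list. We show that for certain measures this cost can be recovered exactly, and that for many others no efficient algorithm can match the static optimum.

We make four contributions, summarized in Table 1. First, for error-free clicks, we give an efficient algorithm that matches the best static ranking for a class of convex measures, including all positive integer powers of precision. Second, we show that click noise destroys this possibility: among measures that depend only on the number of relevant results, only the modular ones remain tractable. Third, we prove lower bounds that hold even without noise, and which settle all positive rational powers of precision. Both groups of lower bounds assume Hypothesis 1 in Section 6. Fourth, for AP with error-free clicks, we determine the worst case of the myopic algorithm and improve it to a constant factor.

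**Table 1: Can an efficient dynamic algorithm always match the best static ranking?** Here $h$ is the number of relevant results. Every "no" assumes Hypothesis 1.

| Measure | Error-free clicks | Constant noise |
|---|---|---|
| Prec@k, DCG, nDCG | yes [3] | yes [3] |
| $h^2,h^3,\dots$; $\binom h2,\binom h3,\dots$; precision × recall | **yes** | **no** |
| $h^\alpha$ for non-integer $\alpha$; $\log(1+h)$; $\min(h,2)$ | **no** | **no** |
| $h+\binom h3$ | **no** | **no** |
| Reciprocal rank, ERR | **no** | **no** |
| AP@k | **within a factor 6** (exact case open) | **no** |

## 2. RELATED WORK

Our work connects interactive retrieval with the use of adaptive algorithms against non-adaptive benchmarks.

**Dynamic Ranking.** The model is due to Brandt et al. [3]. Raman et al. [12] treat concave measures in a two-level variant, and approximate the best two-level ranking within a constant factor. Competing with the best unrestricted policy is intractable even for modular utilities, when priors are given implicitly [8, 9]. Those lower bounds do not address the static benchmark. To our knowledge, no earlier efficient algorithm matches that benchmark for the convex measures considered here.

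**Non-adaptive Benchmarks.** The closest work in spirit is by Chawla et al. [5], on Pandora's box with correlated costs. There, the best non-adaptive strategy is as hard to find as a set cover. They give an efficient adaptive strategy within a factor $e/(e-1)$ of it, and prove that factors below $1.278$ are NP-hard even for fully adaptive strategies. In our setting the factor can be exactly one, depending on the measure and the noise.

**Relaxations and Rollouts.** Our upper bound on the static optimum is a higher-degree form of the Gilmore–Lawler bound for quadratic assignment [7, 10]. We use it in a one-step lookahead, with the induction familiar from rollout algorithms [1] and from Theorem 3 of [3]. The new ingredient is an exchange argument showing that clicks allow the whole bound to be collected.

**Densest Subgraph.** Densest $k$-Subgraph can be approximated within $n^{1/4+\gamma}$ for every fixed $\gamma>0$ [2]. Our lower bounds start from the hardness result of Manurangsi [11].

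## 3. MATCHING THE BEST STATIC RANKING

Fix a query with a set $\mathcal D$ of $n$ candidate documents and a cutoff $k\le n$. A *profile* is a set $R\subseteq\mathcal D$ of relevant documents. The input consists of $\mathcal D$, $k$, and a list of $m$ profiles with rational probabilities.

A *ranking tree* is a binary tree in which each root-to-leaf path contains $k$ distinct documents. The user moves right after a click and left otherwise. Under the policy $\pi_\epsilon$ of [3], with $0\le\epsilon\le1/2$, each click equals the document's relevance, flipped independently with probability $\epsilon$. The error-free policy is $\pi_{det}=\pi_0$. A static ranking is a tree whose paths all show the same sequence.

A relevant document on the user's path is a *hit*. A measure assigns a utility $U(J)$ to the set $J\subseteq[k]$ of hit positions, with $U(\emptyset)=0$. We absorb normalizing factors, such as $1/\min(k,|R|)$ in AP, into the profile probabilities. This gives weights $w(R)\ge0$. Conversely, any non-zero weighting of non-empty profiles arises from a distribution, up to a common factor. The *value* of a tree is $\sum_R w(R)\,\mathbb E[U\mid R]$. We write

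$$w[X]=\sum_{R\supseteq X}w(R)$$

for the weight of the users to whom every document in the set or tuple $X$ is relevant.

An algorithm is *efficient* if it computes each next document from the input and the previous clicks in polynomial time. It may be randomized.

DEFINITION 1. *A measure is **matchable** under $\pi_\epsilon$ if some efficient algorithm has, on every input, expected value at least that of the best static ranking.*

Theorems 1–3 of [3] show that modular measures are matchable under every policy.

A *count measure* has the form $U(J)=\phi(|J|)$, where $\phi$ is a fixed non-decreasing function on the non-negative integers and $\phi(0)=0$. We assume that each value of $\phi$ can be computed to $b$ bits in time polynomial in $b$. Every such function has a unique expansion

$$\phi(h)=\sum_{j\ge1}a_j\binom hj,\qquad a_j=\sum_{i=0}^j(-1)^{j-i}\binom ji\phi(i). \tag{1}$$

We call $a=(a_1,a_2,\dots)$ its *coefficients*. Examples include powers of precision, the concave measures of [12] without position discounts, and the threshold measures of Chen and Karger [6].

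We also consider measures of the form

$$U(J)=\sum_{i\in J}\frac{g(|J\cap[i]|)}{i}. \tag{2}$$

AP@k has $g(c)=c$. Expected reciprocal rank (ERR) [4] has $g(c)=\rho(1-\rho)^{c-1}$ for a fixed rational $\rho\in(0,1]$. The case $\rho=1$ is reciprocal rank.

## 4. ALGORITHMS

The DYNAMICLOOKAHEAD algorithm of [3] scores each subtree by a greedily built static ranking. Without modularity, that score can be far below the static optimum. We use a score that is always at least the static optimum. This section assumes $\pi_{det}$.

### 4.1 Bounding Static Rankings

Let $\phi$ be a polynomial of degree $s$ with rational coefficients, so that $a_j=0$ for $j>s$.

A *$k$-plan* over $\mathcal D$ is a prefix-closed family of tuples of distinct documents, called *chains*. It contains the empty chain, and every chain of length $j$ has exactly $k-j$ extensions by one document. Its value is

$$\sum_{j=1}^k\frac{a_j}{j!}\sum_{\text{chains }u\text{ of length }j}w[u]. \tag{3}$$

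Let $B(\mathcal D,k,a,w)$ be the largest value of a $k$-plan.

For any set $S$ of $k$ documents, the tuples of distinct elements of $S$ form a plan. By Eq. (1), its value equals that of showing $S$. Hence $B$ is at least the static optimum.

Different chains choose their extensions independently, so $B$ is easy to compute. With $a_0=0$, define

$$\beta(X)=\frac{a_{|X|}}{|X|!}\,w[X]+\Big(\text{sum of the }k-|X|\text{ largest values }\beta(X\cup\{v\}),\ v\in\mathcal D\setminus X\Big),$$

omitting the second term when $|X|=\min(s,k)$. Then $B=\beta(\emptyset)$. For fixed $s$, this takes $O(mn^s)$ arithmetic operations.

### 4.2 Dynamic Plan Algorithm

Let $w_d^1$ and $w_d^0$ be the restrictions of $w$ to the profiles that do and do not contain $d$. Put $a_j^+=a_j+a_{j+1}$. Pascal's rule gives

$$\phi(1+h)=a_1+\sum_{j\ge1}a_j^+\binom hj. \tag{4}$$

Thus a hit earns $a_1$ and changes the coefficients for the remaining positions to $a^+$.

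---

**Algorithm 1** DYNAMICPLAN$(\mathcal D,k,a,w)$

1. If $k=0$, return the empty tree.
2. Choose $d\in\mathcal D$ maximizing
$$Q(d)=a_1w[\{d\}]+B(\mathcal D\setminus\{d\},k-1,a,w_d^0)+B(\mathcal D\setminus\{d\},k-1,a^+,w_d^1).$$
3. $\mathit{left}=$ DYNAMICPLAN$(\mathcal D\setminus\{d\},k-1,a,w_d^0)$.
4. $\mathit{right}=$ DYNAMICPLAN$(\mathcal D\setminus\{d\},k-1,a^+,w_d^1)$.
5. Return the tree with root $d$ and subtrees $\mathit{left}$ and $\mathit{right}$.

---

Only the branch that the user takes has to be evaluated. Each displayed result therefore costs $O(mn^{s+1})$ operations.

### 4.3 Doubling Algorithm for Average Precision

Let $\psi(h)=\binom{h+1}2$, whose coefficients are $(1,1,0,\dots)$. Put $b_j=\lfloor k/2^j\rfloor$ and $t_j=b_j-b_{j+1}=\lceil b_j/2\rceil$.

DYNAMICDOUBLING runs phases $j=\lfloor\log_2k\rfloor,\dots,1,0$. Phase $j$ fills positions $b_{j+1}+1,\dots,b_j$ by running DYNAMICPLAN from the start, with measure $\psi$, cutoff $t_j$, and the original documents and weights. If that run requests a document shown in an earlier phase, it receives the recorded click, and the position is filled with an arbitrary new document.

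## 5. THEORETICAL ANALYSIS

The following condition takes the place of modularity.

DEFINITION 2. *A sequence $a_1,a_2,\dots$ is **log-concave** if it is non-negative, its positive entries are consecutive, and $a_j^2\ge a_{j-1}a_{j+1}$ for all $j\ge2$.*

### 5.1 Analyzing Count Measures

LEMMA 1. *If $a$ is log-concave, then so is $a^+$. For every positive integer $\alpha$, the coefficients of $h^\alpha$ are log-concave.*

PROOF. The positive entries of $a^+$ are consecutive, and

$$(a_j^+)^2-a_{j-1}^+a_{j+1}^+=(a_j^2-a_{j-1}a_{j+1})+(a_{j+1}^2-a_ja_{j+2})+(a_ja_{j+1}-a_{j-1}a_{j+2}).$$

The first two terms are non-negative by assumption. So is the third: if $a_{j-1}a_{j+2}>0$, then all four entries are positive and their successive ratios are non-increasing.

Multiplying $\phi(h)$ by $h$ replaces $a_j$ with $j(a_{j-1}+a_j)$. Adding neighboring entries preserves log-concavity, as just shown, and so does multiplying the $j$-th entry by $j$. The second claim follows by induction from $\phi(h)=h$. $\square$

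The next lemma shows that some document can be displayed without losing any part of the bound.

LEMMA 2. *If $a$ is log-concave with finite support and $k\ge1$, then $\max_dQ(d)\ge B(\mathcal D,k,a,w)$.*

PROOF. The claim is trivial for $a=0$. Otherwise, fix an optimal plan, and let $H$ be the set of $k$ documents that begin its chains. We show that the average of $Q(d)$ over $d\in H$ is at least $B$.

*Indexing the chains.* An *index* is a tuple of distinct elements of $H$. We construct a bijection $c$ from indices to chains that preserves lengths and prefixes, and satisfies

$$\text{every document of }c(\mathbf i)\text{ that belongs to }H\text{ is an entry of }\mathbf i. \tag{5}$$

Suppose that $c(\mathbf i)$ is defined for an index of length $j$, and let $T$ be the set of documents that extend this chain. Both $H\setminus\mathbf i$ and $T$ have $k-j$ elements. Choose a bijection from $H\setminus\mathbf i$ to $T$ that fixes their common elements, and define $c(\mathbf i,v)$ by appending the image of $v$. If that image lies in $H$, it is either an entry of $\mathbf i$ or $v$ itself. Hence (5) is preserved. In particular, $c(v)=(v)$ for $v\in H$.

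*The plan after a skip.* For $d\in H$, keep the chains $c(\mathbf i)$ whose index avoids $d$. By (5), none of them contains $d$. They form a $(k-1)$-plan over $\mathcal D\setminus\{d\}$.

*The plans after a click.* For $d\in H$ and $\ell\in[k]$, assign a chain to each index $\mathbf i=(i_1,\dots,i_j)$ that avoids $d$:

- If $j<\ell$, take $c(d,i_1,\dots,i_j)$ and delete its first document $d$.
- If $j\ge\ell$, take $c(d,i_1,\dots,i_{\ell-1},i_{\ell+1},\dots,i_j)$, delete $d$, and insert the document $i_\ell$ in place $\ell$.

By (5), the inserted document is not already present. The assignment preserves prefixes, and for fixed $i_1,\dots,i_{j-1}$ the last document is an injective function of $i_j$. These chains therefore also form a $(k-1)$-plan over $\mathcal D\setminus\{d\}$.

*Choosing $\ell$.* Let $a_p,\dots,a_q$ be the positive coefficients. Define

$$\theta_j=\begin{cases}1&j<p,\\ a_{j+1}/(a_j+a_{j+1})&p\le j\le q,\\ 0&j>q.\end{cases}$$

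Then $\theta_ja_j^+=a_{j+1}$ and $(1-\theta_j)a_j^+=a_j$ for all $j$. By log-concavity, $\theta_j$ is non-increasing. We can thus draw $\ell\in[k]$ at random with $\Pr(\ell>j)=\theta_j$ for $1\le j<k$.

*Counting.* Fix a profile $R$. Let $r(\mathbf i)$ be $1$ if $c(\mathbf i)\subseteq R$ and $0$ otherwise, and put

$$M_j=\sum_{|\mathbf i|=j}r(\mathbf i),\qquad N_j=\sum_{|\mathbf i|=j}\ \sum_{v\in H\setminus\mathbf i}r(\mathbf i)\,r(v).$$

We count the chains of length $j$ that are contained in $R$. Over the skip plans of all $d\in H\setminus R$, their number is

$$\sum_{|\mathbf i|=j}\ \sum_{d\in H\setminus\mathbf i}r(\mathbf i)\,(1-r(d))=(k-j)M_j-N_j.$$

Over the click plans of all $d\in H\cap R$, their number is $M_{j+1}$ if $j<\ell$. It is $N_j$ if $j\ge\ell$, because $(d,i_1,\dots,i_{\ell-1},i_{\ell+1},\dots,i_j)$ ranges over the indices of length $j$, and $i_\ell$ plays the role of $v$.

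Now evaluate $\sum_{d\in H}Q(d)$ with these plans in place of the optimal ones, and average over $\ell$. The coefficient of $w(R)$ is

$$a_1M_1+\sum_{j=1}^{k-1}\frac{a_j\big((k-j)M_j-N_j\big)+a_{j+1}M_{j+1}+a_jN_j}{j!}=k\sum_{j=1}^k\frac{a_j}{j!}M_j.$$

Here the terms in $N_j$ cancel, and $a_jM_j/j!$ occurs $(k-j)+j$ times. By Eq. (3), summing over profiles gives $kB$. Optimal plans are at least as good as ours, so $\sum_{d\in H}Q(d)\ge kB$. $\square$

THEOREM 1. *Let $\phi$ be a fixed polynomial whose coefficients in Eq. (1) are rational and log-concave. Under $\pi_{det}$, DYNAMICPLAN has value at least $B(\mathcal D,k,a,w)$. In particular, $\phi$ is matchable under $\pi_{det}$.*

PROOF. We use induction on $k$, the case $k=0$ being trivial. By Eq. (4), the tree's value is $a_1w[\{d\}]$, plus the value of the left subtree for $(a,w_d^0)$, plus that of the right subtree for $(a^+,w_d^1)$. By Lemma 1, the inductive hypothesis applies to both subtrees. The value is therefore at least $Q(d)$, which is at least $B$ by Lemma 2. $\square$

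### 5.2 Analyzing Average Precision

The DYNAMICMYOPIC algorithm of [3] always shows a document with the largest expected immediate gain. Let $H_k=\sum_{i\le k}1/i$.

OBSERVATION 1. *For AP@k under $\pi_{det}$, the worst-case ratio of DYNAMICMYOPIC to the best static ranking is $H_k/k$.*

Take $k$ disjoint singleton profiles of weight slightly above $1$, and one profile of weight $1$ with $k$ further documents. DYNAMICMYOPIC shows singletons until it receives a click. Its value is arbitrarily close to $H_k$, whereas showing the large profile earns $k$.

Conversely, let $p_1\ge p_2\ge\cdots$ be the sorted weights $w[\{d\}]$. No static ranking earns more than $\sum_{i\le k}p_i$. All users at a given node have the same number of hits, so DYNAMICMYOPIC makes the same choices as for the modular measure $\sum_{i\in J}1/i$, which is at most AP. By Theorem 2 of [3] and Chebyshev's sum inequality, it earns at least $\sum_{i\le k}p_i/i\ge(H_k/k)\sum_{i\le k}p_i$.

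THEOREM 2. *For AP@k under $\pi_{det}$, DYNAMICDOUBLING is efficient and attains at least $1/6$ of the value of the best static ranking.*

PROOF. Efficiency follows from Section 4.2 with $s=2$. Let $h_t$ be the number of hits in the first $\min(t,k)$ positions. Since $1/i=\sum_{t\ge i}1/(t(t+1))$, Eq. (2) gives

$$U=\sum_{t\ge1}\frac{\psi(h_t)}{t(t+1)}. \tag{6}$$

For $t\le k$, let $O_t$ be the best static value for $\psi$ at cutoff $t$, and put $z_t=O_t/(t(t+1))$.

Delete a random document from an optimal set of size $t\ge2$. A user with $h\le t$ hits loses $h^2/t\le2\psi(h)/(t+1)$ in expectation. Hence $O_{t-1}\ge O_t(t-1)/(t+1)$, so $z_t$ is non-increasing.

Every integer $t\in(b_{j+1},b_j]$ is at least $t_j$, and $k\le2t_0$. By Eq. (6), the best static AP is therefore at most

$$\sum_{t=1}^kz_t+kz_k\le3t_0z_{t_0}+\sum_{j\ge1}t_jz_{t_j}. \tag{7}$$

By position $b_j$, the user has seen every document requested in phase $j$. Theorem 1 then gives $\sum_Rw(R)\psi(h_t)\ge O_{t_j}$ for all $t\ge b_j$. Using Eq. (6), $b_{j-1}\ge2b_j$ and $b_j\le2t_j$, the algorithm earns at least

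$$\frac{O_{t_0}}k+\sum_{j\ge1}O_{t_j}\Big(\frac1{b_j}-\frac1{b_{j-1}}\Big)\ge\frac{t_0z_{t_0}}2+\sum_{j\ge1}\frac{t_jz_{t_j}}4.$$

This is at least one sixth of (7). $\square$

## 6. LOWER BOUNDS

We now show that Theorem 1 depends both on reliable clicks and on the pattern of the coefficients. Logarithms are binary, and $\eta=2^{-\sqrt{\log n}}$.

HYPOTHESIS 1. *No randomized polynomial-time algorithm, given an $n$-vertex graph $G$ and an integer $k\ge2$, distinguishes with bounded error between the following cases:*

- *(Clique) $G$ contains a $k$-clique.*
- *(Sparse) Every $k$ vertices of $G$ span at most $\eta\binom k2$ edges.*

The Almost-Exponential Time Hypothesis states that, for every constant $\gamma>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{N^{1-\gamma}})$. Under this assumption, Manurangsi [11, Theorem 1] proves that no polynomial-time algorithm distinguishes the two cases, even with $\eta=2^{-(\log n)^{1-\gamma}}$ for any fixed $\gamma\in(0,1)$. His reduction is deterministic, so the randomized form of the assumption implies Hypothesis 1.

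If $\eta k^2<1$, a sparse graph has no edges and the problem is trivial. We may thus assume $k\ge\eta^{-1/2}$, so that $k$ grows faster than every power of $\log n$. Asymptotic notation refers to $n\to\infty$ with the measure fixed. The noise rate $\epsilon=\epsilon(k)$ is rational and efficiently computable.

### 6.1 Encoding a Graph in the Profiles

Fix a tree, and let $\xi_1,\dots,\xi_k$ be the independent indicators of click errors. For $J\subseteq[k]$, let $\sigma^J$ be the path whose click vector is $\xi$ with the bits in $J$ flipped. Write $\sigma^J_I$ for the set of documents at positions $I$ on that path.

For a profile $R$, exactly one $J$ has the property that $\sigma_i^J\in R$ if and only if $i\in J$. This $J$ is the user's set of hit positions, so the user's utility is

$$\sum_JU(J)\prod_{i\in J}\mathbf 1[\sigma_i^J\in R]\prod_{i\notin J}\big(1-\mathbf 1[\sigma_i^J\in R]\big).$$

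Expanding the products and summing over profiles shows that the tree's value is

$$\sum_{J\subseteq I\subseteq[k]}(-1)^{|I\setminus J|}\,U(J)\,\mathbb E\,w[\sigma_I^J]. \tag{8}$$

Let the documents be the vertices of $G$. Let $F$ be a rational function on sets of documents, possibly negative, that vanishes outside sizes $1,\dots,s$ for a constant $s$. For $1\le|R|\le s$, set

$$w(R)=\sum_X|F(X)|+\sum_{X\supseteq R}(-1)^{|X\setminus R|}F(X)\ \ge0.$$

By Möbius inversion, $w[X]=\mu_{|X|}+F(X)$ for all non-empty $X$, where $\mu_j$ depends on $X$ only through its size $j$ and vanishes for $j>s$. In Eq. (8), the terms in $\mu$ contribute the same amount for every tree. The remainder is the tree's *surplus*,

$$\sum_{J\subseteq I\subseteq[k]}(-1)^{|I\setminus J|}\,U(J)\,\mathbb E\,F(\sigma_I^J). \tag{9}$$

LEMMA 3. *Assume Hypothesis 1, and let $U$ be a count measure, AP@k or ERR. Suppose that $F$ is polynomially bounded and efficiently computable from $(G,k)$, and that for some constant $e\ge1$:*

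- *in the clique case, some static ranking has surplus $\Omega(k^e)$;*
- *in the sparse case, every tree has surplus at most $o(k^e)$ under $\pi_\epsilon$.*

*Then $U$ is not matchable under $\pi_\epsilon$.*

PROOF. The instance has polynomial size and polynomial total weight. Each user has at most $s$ hits, so utilities are bounded by a constant. Polynomially many simulated sessions therefore estimate an efficient algorithm's value to within an additive $1$, with high probability. The contribution of $\mu$ can be computed to the same accuracy and subtracted. For an algorithm that matches the static optimum, the resulting estimate separates the two cases. $\square$

Let $K_j(X)$ indicate that $X$ is a clique of size $j$, where $j\ge2$. For $I=\{i_1<\dots<i_j\}$ and $x\in\{0,1\}^j$, put $J(I,x)=\{i_\ell:x_\ell=1\}$, and define

$$Z_x=\sum_{|I|=j}\mathbb E\,K_j\big(\sigma_I^{J(I,x)}\big).$$

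A click affects only later documents, so $Z_x$ does not depend on $x_j$.

LEMMA 4. *Suppose that $G$ is sparse.*

*(a) If $x_\ell=0$ for some $\ell<j$, then $Z_x\le\eta k^j$.*

*(b) If $\epsilon>0$, then $Z_x\le\big(3\eta+\frac{\log n}{\epsilon k}\big)k^j$ for every $x$.*

PROOF. (a) Fix $\xi$ and $i_1,\dots,i_{\ell-1}$, and let $J_0=\{i_t:t<\ell,\ x_t=1\}$. Since $x_\ell=0$, the path $\sigma^{J(I,x)}$ agrees with the fixed path $\sigma^{J_0}$ through position $i_{\ell+1}$. That path spans at most $\eta k^2$ edges. Hence at most $\eta k^2$ choices of $(i_\ell,i_{\ell+1})$ can give a clique. All other positions together have at most $k^{j-2}$ choices.

(b) By (a), we may assume $x_1=1$. Keeping only the requirement that the first two documents be adjacent gives

$$Z_x\le k^{j-2}\sum_{i<t}\Pr\big(\sigma_i^{\{i\}}\sim\sigma_t^{\{i\}}\big),$$

where $\sim$ denotes adjacency. Flipping bit $i$ changes the law of $\xi$ by a density of $(1-\epsilon)/\epsilon$ where $\xi_i=1$, and $\epsilon/(1-\epsilon)\le1$ where $\xi_i=0$. With $\sigma=\sigma^\emptyset$, the sum is therefore at most

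$$\mathbb E\sum_{i<t}\Big(1+\frac{\xi_i}\epsilon\Big)\mathbf 1[\sigma_i\sim\sigma_t]. \tag{10}$$

Fix $t$. For each vertex $v$, put

$$X_v=\sum_{i<t}\xi_i\,\mathbf 1[\sigma_i\sim v],\qquad Y_v=\sum_{i<t}\mathbf 1[\sigma_i\sim v].$$

The document $\sigma_i$ is determined by $\xi_1,\dots,\xi_{i-1}$, so successive conditioning gives $\mathbb E[2^{X_v}(1+\epsilon)^{-Y_v}]=1$. Since $1+\epsilon\le2^{2\epsilon}$, Jensen's inequality yields

$$\mathbb E\max_v\,(X_v-2\epsilon Y_v)\le\log\sum_v\mathbb E\,2^{X_v-2\epsilon Y_v}\le\log n.$$

Apply this with $v=\sigma_t$ and sum over $t$. The terms $Y_{\sigma_t}$ add up to the number of edges spanned by $\sigma$, which is at most $\eta k^2$. Hence (10) is at most $3\eta k^2+(k\log n)/\epsilon$. $\square$

We record the surplus for $F=K_j$ in each family of measures.

**Count measures.** A static ranking of a $k$-clique has surplus $a_j\binom kj$. Put $\Delta_j=\phi(j)-\phi(j-1)\ge0$, and write $Z^{(j)}=Z_{1\cdots1}$ for the all-ones pattern of length $j$. In the sparse case, Eq. (9) and Lemma 4(a) show that every tree has surplus

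$$\sum_{x\in\{0,1\}^j}(-1)^{j-|x|}\phi(|x|)\,Z_x=\Delta_jZ^{(j)}\pm O(\eta k^j), \tag{11}$$

where $|x|$ is the number of ones in $x$.

**AP and ERR.** For $F=K_2$, Eqs. (2) and (9) give the surplus

$$\sum_{i<t}\frac{g(2)\,p^1_{it}-g(1)\,p^0_{it}}t, \tag{12}$$

where $p^1_{it}=\Pr(\sigma_i^{\{i\}}\sim\sigma_t^{\{i\}})$ and $p^0_{it}=\Pr(\sigma_i^\emptyset\sim\sigma_t^\emptyset)$. These probabilities sum to $Z_{11}$ and $Z_{00}$, respectively. A static ranking of a $k$-clique has surplus $(g(2)-g(1))(k-H_k)$. For any numbers $p_{it}\in[0,1]$, splitting the sum at $t=\sqrt\zeta\,k$ shows that

$$\sum_{i<t}p_{it}\le\zeta k^2\quad\Longrightarrow\quad\sum_{i<t}\frac{p_{it}}t\le2\sqrt\zeta\,k. \tag{13}$$

### 6.2 Noisy User Behavior

THEOREM 3. *Assume Hypothesis 1. Fix $\gamma>0$, and suppose that $k^{-1+\gamma}\le\epsilon\le1/2$ for all large $k$. Then, under $\pi_\epsilon$:*

*(a) a count measure is matchable if and only if $\phi$ is linear;*

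*(b) AP@k is not matchable;*

*(c) for $\phi(h)=\binom h2$, no efficient algorithm always attains a positive constant fraction of the static optimum.*

PROOF. We have $(\log n)/(\epsilon k)\le k^{-\gamma}\log n=o(1)$. In the sparse case, Lemma 4(b) therefore gives $Z_x=o(k^j)$ for all $x\in\{0,1\}^j$.

(a) For linear $\phi$, sorting gives an optimal static ranking. Otherwise $a_j\ne0$ for some $j\ge2$, and we take $F=\operatorname{sign}(a_j)K_j$. A clique has surplus $|a_j|\binom kj$. In the sparse case, every tree has surplus $o(k^j)$ by Eq. (11). Lemma 3 applies.

(b) Take $F=K_2$. A clique has surplus $k-H_k$. In the sparse case, every tree has surplus at most $o(k)$ by (12) and (13). Lemma 3 applies again.

(c) Use the edges of $G$ as the profiles, each with weight $1$. By Eq. (8), a tree's entire value is $Z_{11}$. This is $\binom k2$ for a static clique and $o(k^2)$ for every tree in the sparse case. Sampling, as in Lemma 3, would thus turn a constant-factor algorithm into a distinguisher. $\square$

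The exponent $-1$ in part (c) is best possible. For $\epsilon=O(1/k)$, a session has no click errors with probability $(1-\epsilon)^k=\Omega(1)$. DYNAMICPLAN then retains a constant fraction of the static optimum.

The value of a static ranking does not depend on $\epsilon$. Under Hypothesis 1, part (a) therefore also shows that optimal static rankings cannot be found efficiently for any non-linear measure covered by Theorem 1.

### 6.3 Lower Bounds That Need No Noise

THEOREM 4. *Assume Hypothesis 1. For every $\epsilon\in[0,1/2]$, the following measures are not matchable under $\pi_\epsilon$:*

*(a) count measures with a negative coefficient;*

*(b) count measures with non-negative coefficients such that $a_{j+1}\Delta_j>(j+1)\,a_j\Delta_{j+1}$ for some $j\ge2$;*

*(c) ERR, including reciprocal rank.*

PROOF. We apply Lemma 3 in each case.

(a) Let $a_j<0$. Then $j\ge2$, because $a_1=\phi(1)\ge0$. Take $F=-K_j$. A clique has surplus $|a_j|\binom kj$. Since $\Delta_jZ^{(j)}\ge0$, Eq. (11) bounds the surplus in the sparse case by $O(\eta k^j)$.

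(b) The assumed inequality implies $\Delta_j>0$. Choose a rational $\lambda\ge\Delta_{j+1}/\Delta_j$ with $a_{j+1}>(j+1)\lambda a_j$, and take $F=K_{j+1}-\lambda kK_j$. A clique has surplus

$$a_{j+1}\binom k{j+1}-\lambda k\,a_j\binom kj=\Omega(k^{j+1}).$$

If a set of positions contributes to $Z^{(j+1)}$, then its first $j$ positions contribute to $Z^{(j)}$. Hence $Z^{(j+1)}\le kZ^{(j)}$. By Eq. (11), the surplus in the sparse case is at most

$$\Delta_{j+1}Z^{(j+1)}-\lambda k\Delta_jZ^{(j)}+O(\eta k^{j+1})\le O(\eta k^{j+1}).$$

(c) Take $F=-K_2$. A clique has surplus $\rho^2(k-H_k)$. In the sparse case, Eq. (12) bounds the surplus by $\rho\sum_{i<t}p^0_{it}/t$. This is at most $2\sqrt\eta\,k$ by Lemma 4(a) and (13). $\square$

COROLLARY 1. *Assume Hypothesis 1, and let users follow $\pi_{det}$.*

*(a) A matchable count measure has non-negative coefficients, and its positive coefficients are consecutive. If it grows at most polynomially, it is a polynomial.*

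*(b) For rational $\alpha>0$, the measure $(\mathrm{Prec@}k)^\alpha$ is matchable if and only if $\alpha$ is an integer.*

*(c) The measures $h$ and $\binom h3$ are matchable, but their sum is not.*

PROOF. Non-negativity is Theorem 4(a). If the positive coefficients are not consecutive, there are $p<j$ with $a_p>0$, $a_j=0$ and $a_{j+1}>0$. Then $\Delta_j=\sum_ia_i\binom{j-1}{i-1}>0$, so Theorem 4(b) applies. If infinitely many coefficients are positive, Eq. (1) shows that $\phi$ grows faster than every polynomial. This proves (a).

The negative statements in (b) and (c) follow from (a). The positive statements follow from Lemma 1 and Theorem 1. $\square$

## 7. DISCUSSION AND FUTURE WORK

In [3], clicks improve a ranking by revealing the user's intent. Theorem 1 shows that they can also replace computation. A reliable click identifies a document whose partners are worth showing, so the system does not need to find a set in which all documents fit together. Lemma 4 explains why noise removes this advantage. Among many false clicks, a document that fits a large share of the clicked results must also fit a large share of all results shown. Finding many such documents amounts to finding a dense subgraph.

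Three questions remain open. First, under $\pi_{det}$, there is a gap between log-concavity and the necessary conditions of Theorem 4. All non-decreasing quadratics are matchable, but some cubics remain unclassified. Second, we do not know whether AP@k is matchable under $\pi_{det}$. Theorem 1 matches each term of Eq. (6) separately, whereas AP requires one tree for all cutoffs. We have not optimized the factor 6. Third, apart from Theorem 3(c), our lower bounds exclude matching the static optimum but do not exclude a close approximation. The best ratio for AP under noise is of particular interest.

## 8. CONCLUSIONS

This paper examined how far the guarantee of Brandt et al. extends beyond modular measures. With error-free clicks, it holds for every fixed polynomial count measure with rational log-concave coefficients, and it holds for AP up to a factor of 6. Under Hypothesis 1, it fails for non-integer powers of precision and for ERR even without noise. Under the same hypothesis and any constant noise rate, the modular count measures are exactly those for which an efficient dynamic ranking can match the best static one.

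## 9. REFERENCES

[1] D. P. Bertsekas, J. N. Tsitsiklis, and C. Wu. Rollout algorithms for combinatorial optimization. *Journal of Heuristics*, 3(3):245–262, 1997.

[2] A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *ACM Symposium on Theory of Computing (STOC)*, 2010.

[3] C. Brandt, T. Joachims, Y. Yue, and J. Bank. Dynamic ranked retrieval. In *ACM Conference on Web Search and Data Mining (WSDM)*, 2011.

[4] O. Chapelle, D. Metzler, Y. Zhang, and P. Grinspan. Expected reciprocal rank for graded relevance. In *ACM Conference on Information and Knowledge Management (CIKM)*, 2009.

[5] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: Learning and approximation. In *IEEE Symposium on Foundations of Computer Science (FOCS)*, 2020.

[6] H. Chen and D. R. Karger. Less is more: Probabilistic models for retrieving fewer relevant documents. In *ACM Conference on Research and Development in Information Retrieval (SIGIR)*, 2006.

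[7] P. C. Gilmore. Optimal and suboptimal algorithms for the quadratic assignment problem. *Journal of the Society for Industrial and Applied Mathematics*, 10(2):305–313, 1962.

[8] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

[9] S. Jiang, G. Malkomes, G. Converse, A. Shofner, B. Moseley, and R. Garnett. Efficient nonmyopic active search. In *International Conference on Machine Learning (ICML)*, 2017.

[10] E. L. Lawler. The quadratic assignment problem. *Management Science*, 9(4):586–599, 1963.

[11] P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026. An earlier version appeared in *ACM Symposium on Theory of Computing (STOC)*, 2017.

[12] K. Raman, T. Joachims, and P. Shivaswamy. Structured learning of two-level dynamic rankings. In *ACM Conference on Information and Knowledge Management (CIKM)*, 2011.
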